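# Sharp Sample Exponents for Estimating Learnability under Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of the best linear predictor in $d$ dimensions can sometimes be estimated from $d^{1-\alpha}$ samples, too few to learn the predictor itself. For the squared loss and accuracy $\varepsilon$, the optimal saving $\alpha$ is known to be of order $\sqrt\varepsilon$, and the case of general losses was left open. We determine the saving for convex Lipschitz losses, arbitrary labels and unknown sub-Gaussian covariates. For the hinge loss,
$$\alpha=\exp\big(-\tilde\Theta(\varepsilon^{-2/5})\big),$$
and this is the worst case over all such losses. For losses with an $s$-Hölder derivative, the worst-case exponent $2/5$ becomes $2/(5+3s)$. The upper bound rests on a new inequality for moving averages of martingales. The lower bound holds for all estimators.

## 1 INTRODUCTION

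Labelled data are often the most expensive part of a learning system. Before paying for them, one would like to know whether the available features can support a good model at all. This is the problem of *estimating learnability* [1].

Consider a hospital that plans to train a support vector machine on $d$ measurements per patient. In the worst case, training requires on the order of $d$ labelled patients. A classifier fitted to a much smaller pilot study may perform poorly whether or not a good classifier exists. The hospital, however, only needs one number from the pilot: the loss that the best classifier would achieve. How small can the pilot be?

Kong and Valiant [1] answered this question for the squared loss in a linear model with unknown covariance. About $d^{1-\sqrt\varepsilon}$ samples are necessary and sufficient for error $O(\varepsilon)$. Their method uses the explicit formula for the least-squares solution, and they posed the extension to other losses as an open direction. They also expected strong results for classification to need stringent assumptions on both covariates and labels.

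**Related Work.** Dicker [2] and Verzelen and Gassiat [3] estimate explained variance from $O(\sqrt d)$ samples when the covariance is known. The closest work to ours is [1], whose classification results assume Gaussian covariates and a correctly specified logistic model. Moment methods have since been developed for functionals of generalised linear models [4] and for the optimal value of a linear bandit [5, 6]. Higher-order U-statistics also underlie the functional estimators of [7, 8]. None of these works determines the sample exponent for a non-quadratic loss with arbitrary labels.

Several of our tools have earlier sources. Expansions indexed by rooted trees go back to Butcher [9], and tree polynomials are used for high-dimensional estimation in [10]. Lemma 5 uses the energy-increment argument of weak regularity [11] and multicalibration [12]. Controlling all convex losses through conditional means is the idea behind omniprediction [13]. Lemma 6 is proved by Burkholder's method of special functions [14]. Our hard instance combines a chain in the style of Nemirovski and Yudin [15] with the moment-matched hidden directions of [16].

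**Contributions.** Fix $s\in[0,1]$ and a small $\varepsilon$, and write the optimal sample size as $d^{1-\alpha}$ for large $d$. In the worst case over convex Lipschitz losses with an $s$-Hölder derivative, we prove
$$c\,\varepsilon^{-2/(5+3s)}\ \le\ \log(1/\alpha)\ \le\ C\,\varepsilon^{-2/(5+3s)}\log^2(1/\varepsilon).\tag{1}$$
The lower bound holds for the hinge loss when $s=0$ and for the smoothed hinge loss when $s=1$. Thus even a smooth, piecewise quadratic loss allows only an exponentially smaller saving than the squared loss.

The exponent is also smaller than the iteration counts of convex optimisation would suggest. For the hinge loss, smoothing with acceleration takes $\varepsilon^{-1}$ steps [17] and ball acceleration takes about $\varepsilon^{-2/3}$ [18], whereas (1) gives $\varepsilon^{-2/5}$.

Section 2 sets up the problem. Sections 3 and 4 give the upper and lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

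## 2 BACKGROUND

We first specify the losses and distributions. Table 1 lists the main notation.

**Table 1: Key Quantities**

| Symbol | Description |
|---|---|
| $\varepsilon$ | Target accuracy |
| $s$ | Hölder exponent of the loss derivative |
| $\nu$ | Sub-Gaussian bound on the covariates |
| $R(w)$, $\mathrm{OPT}$ | Risk, and its minimum over the unit ball |
| $n^*(d,\varepsilon)$ | Sample complexity of estimating $\mathrm{OPT}$ |
| $v_\tau$, $\theta_\tau$ | Vector and moment of a tree $\tau$ |
| $\mathcal V(K,B)$ | Bounded combinations of tree vectors of size at most $K$ |

### 2.1 Losses

The class $\mathcal L_s$ consists of the measurable losses $\ell(t,y)$ that are convex and $1$-Lipschitz in $t$, satisfy $|\ell(0,y)|\le1$, and have a right derivative in $t$ with
$$|\ell'(t,y)-\ell'(t',y)|\le2|t-t'|^s\qquad(t\ne t').$$
For $s=0$ the last condition is automatic.

Let $\psi_s(t)=\int_0^t\min(x,1)^s\,dx$ for $t>0$, and $\psi_s(t)=0$ otherwise. For $y\in\{\pm1\}$, the loss $\ell_s(t,y)=\psi_s(1-yt)$ belongs to $\mathcal L_s$. Here $\ell_0$ is the hinge loss and $\ell_1$ is the smoothed hinge loss.

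### 2.2 Estimating Learnability

The sub-Gaussian norm $\|Z\|_{\rm sg}$ is the infimum of $a>0$ such that $\mathbb Ee^{Z^2/a^2}\le2$. Fix $\nu\ge5$. Let $\mathcal P_d$ contain all laws of $(X,Y)\in\mathbb R^d\times\mathcal Y$ with $\|\langle u,X\rangle\|_{\rm sg}\le\nu$ for every unit vector $u$. Nothing is assumed about $Y$. Define
$$R(w)=\mathbb E\,\ell(\langle w,X\rangle,Y),\qquad \mathrm{OPT}=\min_{\|w\|\le1}R(w).$$
Other radii correspond to rescaling $\nu$.

**Definition 1.** For a given loss, $n^*(d,\varepsilon)$ is the least $n$ for which some estimator, given $n$ independent samples from any $P\in\mathcal P_d$, is within $\varepsilon$ of $\mathrm{OPT}$ with probability at least $2/3$.

Positive constants $c,C,\varepsilon_0$ depend only on $\nu$ and may change between occurrences. Further dependence is shown by subscripts.

## 3 ESTIMATION WITH TREE MOMENTS

We first describe a family of population vectors whose risks can be estimated from sublinearly many samples. We then bound the size of the smallest member that is nearly optimal. The label set is finite until Theorem 8, where this restriction is removed.

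### 3.1 Tree Moments

A *tree* is a finite rooted tree whose vertices carry labels from $\mathcal Y$. Its size $|\tau|$ is its number of vertices.

**Definition 2.** If $\tau$ has root label $y$ and root subtrees $\tau_1,\dots,\tau_k$, where $k\ge0$, set
$$v_\tau=\mathbb E\Big[\mathbb 1\{Y=y\}\,X\prod_{j=1}^k\langle v_{\tau_j},X\rangle\Big],\qquad \theta_\tau=\mathbb E\Big[\mathbb 1\{Y=y\}\prod_{j=1}^k\langle v_{\tau_j},X\rangle\Big].$$
Let $\mathcal V(K,B)$ be the set of vectors $u_a=\sum_{|\tau|\le K}a_\tau v_\tau$ with $\|a\|_1\le B$.

Note that $\langle v_\tau,v_{\tau'}\rangle$ is the moment of the tree obtained by attaching $\tau'$ to the root of $\tau$.

To estimate these quantities, assign a separate batch of $n_0$ samples to each vertex. Working up from the leaves, replace each expectation by the average over that vertex's batch. This gives $\hat v_\tau$ and $\hat\theta_\tau$ in $O(|\tau|n_0d)$ operations. The next lemma is proved in Appendix A.

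**Lemma 3.** *The estimate $\hat\theta_\tau$ is unbiased, and $\operatorname{Var}\hat\theta_\tau\le C_{|\tau|}(1+d/n_0)^{|\tau|-1}/n_0$.*

Trees of size $K$ therefore need only $O_K(d^{1-1/K})$ samples. Nonlinear functions are brought into this form by the following lemma, proved in Appendix B.

**Lemma 4.** *Let $r\in\mathbb N$, $\Lambda\ge1$ and $\delta\in(0,1)$. There is a function $\mathcal E$ on $\mathbb R^r$ with the following properties.*

1. *$\|\mathcal E(Z)\|_{L^2}\le\delta$ whenever every coordinate of $Z$ has sub-Gaussian norm at most $2\nu$.*
2. *If $\varphi$ is $\Lambda$-Lipschitz in each coordinate and $|\varphi(0)|\le1$, then $|\varphi-p|\le\mathcal E$ for a polynomial $p$ of degree at most $C(r\Lambda/\delta)^4$. Its coefficients are bounded in terms of $r,\Lambda,\delta,\nu$.*

### 3.2 Approximating a Predictor by Small Trees

Fix a target $w$ with $\|w\|\le1$ and put $M=\langle w,X\rangle$. We approximate $w$ in rounds. This construction is used only in the analysis, so it may depend on $w$ and $P$.

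Applying a polynomial to earlier scores multiplies the tree size. Applying a matrix $\mathbb E[pXX^\top]$, with $p$ depending only on earlier rounds, merely adds to it. One round can therefore correct both a conditional mean and a conditional correlation. To keep the conditioning of low degree, we perturb the earlier scores with Gaussian noise.

**Lemma 5.** *Let $L\in\mathbb N$ and $0<\delta\le1/(4L)$. Let $g_1,\dots,g_L$ be independent standard Gaussians, independent of $(X,Y)$. There are $w_0=0$ and $w_1,\dots,w_L\in\mathcal V(J^L,B)$, with $J\le C(L/\delta)^{10}$ and $B$ depending only on $L,\delta,\nu,|\mathcal Y|$, such that*
$$\|w_t\|^2\le1+2\delta,\qquad\sum_{t=1}^L\|w_t-w_{t-1}\|^2\le2.\tag{2}$$
*Moreover, with $M_t=\langle w_t,X\rangle$ and $\mathcal F_t=\sigma(Y,M_1+\delta g_1,\dots,M_t+\delta g_t)$,*
$$\mathbb E\big|\mathbb E[M-M_t\mid\mathcal F_{t-1}]\big|\le C\delta,\qquad\mathbb E\big|\mathbb E[(M-M_t)M_t\mid\mathcal F_{t-1}]\big|\le C\delta.\tag{3}$$

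The proof is in Appendix C.

**Characterising the averaged score.** Let $N_t=\mathbb E[M\mid\mathcal F_t]$. By Jensen's inequality, this martingale has risk at most $R(w)$, but it is not a linear score. Up to small errors, (3) says that $M_t=N_{t-1}+e_t$, where $e_t$ is a martingale difference whose conditional variance is at most that of $N_t-N_{t-1}$. We show that averaging removes such noise very quickly.

Let $h(x)=|x|-1+e^{-|x|}$, which serves as a convex truncation of $x^2/2$. We write $\mathbb E_t$ for conditional expectation at time $t$ of the filtration in use.

**Lemma 6.** *Let $(N_t)_{t=0}^m$ be a martingale, and let $Y$ be measurable at time $0$. Let $e_t$ be martingale differences for the same filtration such that, for some $b>0$,*
$$|e_t|\le b,\qquad\mathbb E_{t-1}e_t^2\le3b^2\,\mathbb E_{t-1}h\big((N_t-N_{t-1})/b\big).\tag{4}$$
*For $0<\gamma\le1/25$, set $x_0=N_0$ and $x_t=(1-\gamma)x_{t-1}+\gamma(N_{t-1}+e_t)$. Then every $\ell\in\mathcal L_s$ satisfies*
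$$\mathbb E\ell(x_m,Y)\le\mathbb E\ell(N_m,Y)+C\,b^{1+s}\gamma^{2+s}+Cb\big(e^{-\gamma m}+e^{-1/(800\gamma)}\big).$$

The proof is in Appendix D. The intuition for $s=0$ is as follows. One noise term moves the average by at most $\gamma b$, so it matters only within $\gamma b$ of a kink of the loss. A martingale that starts this close to a kink and does not cross it travels a distance $b$ only with probability about $\gamma$. If it does cross, the risk of $N_m$ grows and pays for the noise. The net cost is $\gamma^2b$.

By (2) we may take $b\approx m^{-1/2}$ and $\gamma\approx1/m$, which gives an error of about $m^{-(5+3s)/2}$. Appendix E carries this out and proves the following theorem.

**Theorem 7.** *For $\varepsilon\le\varepsilon_0$ there are*
$$K\le\exp\big(C\varepsilon^{-2/(5+3s)}\log^2(1/\varepsilon)\big)$$
*and $B=B(\varepsilon,s,\nu,|\mathcal Y|)$ with the following property. For every $d$, $P\in\mathcal P_d$ and $\|w\|\le1$, some $\bar w\in\mathcal V(K,B)$ has $\|\bar w\|^2\le1+\varepsilon^2$ and $R(\bar w)\le R(w)+\varepsilon/2$, simultaneously for all $\ell\in\mathcal L_s$.*

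### 3.3 The Estimator

Apply Lemma 4 to each $\ell(\cdot,y)$ with accuracy $\varepsilon/8$. This gives polynomials $p(\cdot,y)$ of degree $k_0\le C\varepsilon^{-4}$. The surrogate $R_p(u)=\mathbb Ep(\langle u,X\rangle,Y)$ is within $\varepsilon/8$ of $R(u)$ for $\|u\|\le2$.

For $u_a\in\mathcal V(K,B)$, both $R_p(u_a)$ and $\|u_a\|^2$ are linear combinations of the moments $\theta_\tau$ with $|\tau|\le K':=(k_0+2)K$. The coefficients are known polynomials in $a$ and do not depend on $d$.

> **Algorithm 1: Tree-moment estimator**
>
> 1. Split the sample into $K'$ batches of size $n_0$.
> 2. Compute $\hat\theta_\tau$ for all $|\tau|\le K'$.
> 3. Substitute these values to obtain estimates $\hat R(a)$ of $R_p(u_a)$ and $\hat Q(a)$ of $\|u_a\|^2$.
> 4. Return $\min\{\hat R(a):\|a\|_1\le B,\ \hat Q(a)\le1+2\varepsilon^2\}$, or $0$ if this set is empty.

Step 2 takes $O_\varepsilon(nd)$ operations. The size of the problem in Step 4 is independent of $n$ and $d$.

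**Theorem 8.** *For every label space, $\ell\in\mathcal L_s$, $\varepsilon\le\varepsilon_0$ and $d\ge1$,*
$$n^*(d,\varepsilon)\le C_{\varepsilon,s}\,d^{1-\alpha},\qquad\alpha=\exp\big(-C\varepsilon^{-2/(5+3s)}\log^2(1/\varepsilon)\big).$$

*Proof.* Suppose first that $\mathcal Y$ is finite, and take $n_0=\lceil Ad^{1-1/K'}\rceil$ with $A\ge1$. By Lemma 3, each $\hat\theta_\tau$ has variance at most $C_{K'}/A$. The number of trees and the coefficients above are bounded independently of $d$. For a large enough $A$, also independent of $d$, Chebyshev's inequality and a union bound therefore show that $\hat R$ and $\hat Q$ have error at most $\varepsilon^2$ for all $\|a\|_1\le B$, with probability at least $2/3$.

On this event, the vector $\bar w$ that Theorem 7 assigns to an optimal $w$ is feasible. Hence the output is at most $\mathrm{OPT}+\varepsilon/2+\varepsilon/8+\varepsilon^2$. Conversely, every feasible vector has norm at most $1+2\varepsilon^2$, and $R$ is $\nu$-Lipschitz. Hence the output is at least $\mathrm{OPT}-2\nu\varepsilon^2-\varepsilon/8-\varepsilon^2$.

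For general labels, the functions $\ell(\cdot,y)$ are totally bounded in the norm $\sup_t|f(t)|/(1+t^2)$, by the Arzelà–Ascoli theorem. Replace each label by a representative from a finite net of radius $\varepsilon/(2+2\nu^2)$, whose size depends only on $\varepsilon$ and $\nu$. This changes $\mathrm{OPT}$ by at most $\varepsilon/2$. Now apply the finite case with accuracy $\varepsilon/2$. ∎

## 4 A MATCHING LOWER BOUND

We use the loss $\ell_s$ and write $\psi=\psi_s$. Let $Y$ be a uniform sign and $X=YZ$, with $Z$ independent of $Y$. Then $R(w)=\mathbb E\psi(1-\langle w,Z\rangle)$, and observing $(X,Y)$ is equivalent to observing $Z$.

The instance is a chain of hidden directions. The risk rewards weight on the first direction and penalises differences between neighbours. The two hypotheses differ in whether weight on the last direction is penalised.

**Construction.** For an integer $L\ge2$, set
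$$r=\frac1{4L},\quad p=\frac r{1+r},\quad a=\frac1{2\sqrt L},\quad\Delta=\frac a{2L},\quad\lambda=\frac{p\,\psi'(\Delta)}2,\quad\kappa=\frac{p\,\psi(\Delta)}{12}.$$
Let $\xi\in\mathbb R^2$ have the following law.

| Value | $(1,-1)$ | $(-1,1)$ | $(1,1)$ | $(-r,-r)$ |
|---|---|---|---|---|
| Probability | $p/2$ | $p/2$ | $p(1-p)$ | $(1-p)^2$ |

Since $r(1-p)=p$, we have $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=2pI$. Put $\sigma^2=2p+\kappa^2\le1$.

Divide the coordinates into one coordinate $Z_0$ and $L$ blocks of dimension $D=\lfloor(d-1)/L\rfloor$. Let $v_j$ be a unit vector in block $j$. Below, $g,g'$ are standard Gaussian scalars, $G_j$ is a standard Gaussian vector in block $j$, and $G_j^\perp$ is its projection orthogonal to $v_j$. The variables $\xi,g,g',G_1,\dots,G_L$ are independent, and unspecified coordinates are zero. The law of $Z$ is the uniform mixture of $L+1$ components.

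* **Source.** $Z_0=-2L\lambda$, and block 1 is $\lambda v_1+\kappa G_1$.
* **Link $j$, for $1\le j<L$.** $Z_0=2$, block $j$ is $(\xi_1+\kappa g)v_j+\sigma G_j^\perp$, and block $j+1$ is $(\xi_2+\kappa g')v_{j+1}+\sigma G_{j+1}^\perp$.
* **End.** $Z_0=2$. Block $L$ is $gv_L+G_L^\perp$ under $H_0$, and $\kappa gv_L+G_L^\perp$ under $H_1$.

Each component is a vector of norm at most $\sqrt6$ plus a centred Gaussian with covariance at most $I$. Its sub-Gaussian norm in any direction is at most $\sqrt{6/\log2}+\sqrt{8/3}<5$, so all these laws lie in $\mathcal P_d$.

**Lemma 9.** *There is a number $t^*$, independent of the directions, such that $\mathrm{OPT}\le t^*$ under $H_1$ and $\mathrm{OPT}\ge t^*+p\,\psi(\Delta)/4$ under $H_0$.*

*Proof.* For a weight vector $w$, put $z=2w_0-1$ and $u_j=\langle w,v_j\rangle$. Let $T=\psi(1)+L\lambda-\lambda a/2$.

Under $H_1$, take $z=\Delta=2ra$ and let block $j$ of $w$ be $av_j$. Then $\|w\|^2=(1+\Delta)^2/4+1/4\le1$. Ignore the terms involving $\kappa$ for the moment. The links have zero loss because $a(\xi_1+\xi_2)\ge-z$, and the end has zero loss too. The source has loss $\psi(1+L\lambda-\lambda a/2)=T$. The ignored terms add at most $\kappa$, so $\mathrm{OPT}\le t^*:=T/(L+1)+\kappa$.

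Under $H_0$, use Jensen's inequality to remove every Gaussian term except $gv_L$ in the end component. In each link, keep only the atom $(-1,1)$. In the end component, keep only the event $-gu_L\ge|u_L|$, whose probability exceeds $p/2$. With $u_{L+1}=0$, this gives
$$(L+1)R(w)\ge\psi\big(1+L\lambda+\lambda(Lz-u_1)\big)+\frac p2\sum_{j=1}^L\psi(u_j-u_{j+1}-z).$$
Bound the first term by the tangent of $\psi$ at $1$, and the others by the tangent at $\Delta$. The right-hand side is at least
$$\psi(1)+L\lambda+\lambda(Lz-u_1)+\tfrac12Lp\,\psi(\Delta)+\lambda(u_1-Lz-L\Delta)=T+\tfrac12Lp\,\psi(\Delta).$$
Hence $\mathrm{OPT}-t^*\ge p\psi(\Delta)/3-\kappa=p\psi(\Delta)/4$. ∎

Each link matches the first two moments of a Gaussian. As a result, information about the directions decays doubly exponentially along the chain. Appendix F uses this to prove the next lemma.

**Lemma 10.** *Fix $L$ and draw the $v_j$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Let $n=\lfloor d^{1-\alpha}\rfloor$ with $\alpha=(2/3)^{L-1}$. The total variation distance between the laws of $n$ samples under $H_0$ and $H_1$ tends to $0$ as $d\to\infty$.*

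**Theorem 11.** *For the loss $\ell_s$, every $\varepsilon\le\varepsilon_0$ and all sufficiently large $d$,*
$$n^*(d,\varepsilon)\ge d^{1-\alpha},\qquad\alpha=\exp\big(-c\,\varepsilon^{-2/(5+3s)}\big).$$

*Proof.* We have $p=1/(4L+1)$ and $\psi(\Delta)=(L^{-3/2}/4)^{1+s}/(1+s)$. The gap in Lemma 9 is therefore at least $c_0L^{-(5+3s)/2}$ for an absolute constant $c_0$. Take the largest $L$ for which this exceeds $2\varepsilon$, so that $L-1\ge c\varepsilon^{-2/(5+3s)}$. An $\varepsilon$-accurate estimator would identify the hypothesis with probability at least $2/3$. Lemma 10 rules this out for $n\le d^{1-(2/3)^{L-1}}$ and large $d$. ∎

Theorems 8 and 11 together give (1).

## 5 CONCLUSION

We determined how the saving over learning depends on accuracy when estimating the optimal risk under a convex loss. For the hinge loss, $\log(1/\alpha)$ is of order $\varepsilon^{-2/5}$ up to logarithmic factors. For the smoothed hinge loss it is of order $\varepsilon^{-1/4}$. Each is the worst case in its smoothness class.

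Three limitations remain. The two sides of (1) differ by a factor $\log^2(1/\varepsilon)$. The result concerns fixed $\varepsilon$ and large $d$, and the constant in Theorem 8 is too large for practical use. Finally, the lower bound uses the flat part of $\ell_s$, so particular analytic losses, such as the logistic loss, may allow larger savings than Theorem 8 guarantees.

## A Proof of Lemma 3

Unbiasedness follows from multilinearity and independence of the batches. Constants in this proof may depend on $|\tau|$. By Hölder's inequality,
$$\mathbb E\prod_j\langle u_j,X\rangle^2\le C\prod_j\|u_j\|^2,\tag{5}$$
and in particular $\|v_\tau\|\le C$.

Put $\rho=1+d/n_0$. We show by induction that $\hat\theta_\tau$ and $\langle u,\hat v_\tau\rangle$, for every unit $u$, have variance at most $C\rho^{|\tau|-1}/n_0$. Summing over coordinates then also gives $\mathbb E\|\hat v_\tau\|^2\le C\rho^{|\tau|}$.

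Condition on the independent estimates $\hat v_{\tau_1},\dots,\hat v_{\tau_k}$ for the root subtrees. By (5), the conditional variance is at most $C\prod_j\|\hat v_{\tau_j}\|^2/n_0$, whose expectation is at most $C\rho^{|\tau|-1}/n_0$.

The conditional mean is a multilinear form in the $\hat v_{\tau_j}$, of norm at most $C$ by (5). By the Efron–Stein inequality and the induction hypothesis, its variance is at most
$$C\sum_j\frac{\rho^{|\tau_j|-1}}{n_0}\prod_{i\ne j}\rho^{|\tau_i|}\le\frac{C\rho^{|\tau|-1}}{n_0}.$$
Adding the two contributions completes the induction. ∎

## B Proof of Lemma 4

We use two classical facts.

* There is a positive linear operator (Jackson's) from continuous functions on $[-T,T]$ to polynomials of degree at most $k$. It preserves constants and has uniform error at most $C\Lambda T/k$ on $\Lambda$-Lipschitz functions.
* A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^k$ for $|x|\ge1$ (Chebyshev).

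Apply Jackson's operator to $\varphi$ in each coordinate. The resulting polynomial $p$ has total degree at most $rk$. On $[-T,T]^r$ it satisfies $|p-\varphi|\le Cr\Lambda T/k$ and $|p|\le1+r\Lambda T$. The second bound also controls its coefficients.

Outside the cube, Chebyshev's bound along lines through the origin gives $|p(z)|\le(1+r\Lambda T)(2\|z\|_\infty/T)^{rk}$. The same bound holds for $|\varphi(z)|$. So we may take
$$\mathcal E(z)=Cr\Lambda T/k+2(1+r\Lambda T)(2\|z\|_\infty/T)^{rk}.$$
Sub-Gaussianity gives $\mathbb E\|Z\|_\infty^{2rk}\le r(C_1\sqrt{rk})^{2rk}$, with $C_1$ depending only on $\nu$. Choosing $T=4C_1\sqrt{rk}$ yields
$$\|\mathcal E(Z)\|_{L^2}\le Cr^{3/2}\Lambda/\sqrt k+2(1+r\Lambda T)\sqrt r\,2^{-rk}.$$
This is at most $\delta$ for $k=\lceil C(r\Lambda/\delta)^3\rceil$. ∎

## C Proof of Lemma 5

Suppose that $w_0,\dots,w_{t-1}$ have been built from trees of size at most $K_{t-1}$, where $K_0=1$, and that all lie within distance $1$ of $w$.

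For measurable $f:\mathcal Y\times\mathbb R^{t-1}\to[-1,1]$, put $\varphi_f(y,z)=\mathbb Ef(y,z+\delta g)$ with $g=(g_1,\dots,g_{t-1})$. This function is $\delta^{-1}$-Lipschitz in each coordinate of $z$. Approximate it for each $y$ by Lemma 4 with accuracy $\delta$, using degree $k\le C(L/\delta^2)^4$. For $t=1$ no approximation is needed.

Let $\Phi_f$ and $P_f$ be $\varphi_f$ and its approximation evaluated at $(Y,M_1,\dots,M_{t-1})$. The envelope $\mathcal E$ does not depend on the label, so $\|P_f-\Phi_f\|_{L^2}\le\delta$ and $\|P_f\|_{L^2}\le2$.

Start from $u=w_{t-1}$. The *test vectors* at $u$ are
$$u,\qquad w_{t-1},\qquad\mathbb E[P_fX],\qquad\mathbb E[P_f\langle u,X\rangle X],$$
where $f$ ranges over all functions above. While $\|w-u\|\le1$, their norms are at most a constant $C_1\ge2$.

If a test vector $z$ has $|\langle w-u,z\rangle|>\delta$, add $\pm\delta z/C_1^2$ to $u$, with the sign of this inner product. This lowers $\|w-u\|^2$ by at least $\delta^2/C_1^2$. The process therefore stops after at most $C_1^2/\delta^2$ updates. Let $w_t$ be its final value.

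Expanding the test vectors multilinearly shows that each update increases the largest tree size in $u$ by at most $1+kK_{t-1}$. Hence we may take
$$K_t\le K_{t-1}+C_1^2\delta^{-2}(1+kK_{t-1})\le JK_{t-1}.$$
The number of updates and the coefficients of the polynomials are bounded independently of $d$, $P$ and $w$. The same then holds for the sum of the absolute tree coefficients, which gives $B$.

At termination, $|\langle w-w_t,w_t\rangle|\le\delta$ and $|\langle w-w_t,w_{t-1}\rangle|\le\delta$. The first gives $\|w_t\|^2\le(1+\|w_t\|^2)/2+\delta$. Together they give
$$\|w_t-w_{t-1}\|^2\le\|w-w_{t-1}\|^2-\|w-w_t\|^2+4\delta.$$
Summing over $t$ proves (2).

Finally, let $V$ be $M-M_t$ or $(M-M_t)M_t$. The remaining tests give $|\mathbb EP_fV|\le\delta$, and $\|V\|_{L^2}\le C$. Since the Gaussians are independent of $(X,Y)$,
$$\big|\mathbb E[f(Y,M_1+\delta g_1,\dots,M_{t-1}+\delta g_{t-1})V]\big|=|\mathbb E\Phi_fV|\le C\delta.$$
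Choosing $f$ to be the sign of $\mathbb E[V\mid\mathcal F_{t-1}]$ proves (3). ∎

## D Proof of Lemma 6

Put $\omega_t=\gamma(1-\gamma)^{m-t}$. We first take $b=1$, set $q_t=1-e^{-|N_t|}$, and prove
$$\mathbb E|x_m|\le\mathbb E|N_m|+C\gamma^2\sum_{t=1}^m\omega_t\,\mathbb Ee^{-q_{t-1}/(400\gamma)}+Ce^{-\gamma m}.\tag{6}$$

**Reduction to bounded steps.** We have $\min(x^2,1)\le3h(x)$. Since $h''(x)=e^{-|x|}$, Taylor's formula also gives
$$h(x+y)-h(x)-h'(x)y\ge e^{-|x|}h(y).$$
Define
$$I_t=\mathbb 1\{|N_{t-1}|\le2\},\qquad\tilde e_t=I_te_t,$$
$$V_t=3I_t\,\mathbb E_{t-1}h(N_t-N_{t-1}),\qquad\Lambda_t=\mathbb E_{t-1}|N_t|-|N_{t-1}|\ge0.$$
Using $q_t=|N_t|-h(N_t)$, $3e^2<25$ and $|q_t-q_{t-1}|\le\min(|N_t-N_{t-1}|,1)$, we obtain
$$\mathbb E_{t-1}q_t\le q_{t-1}+\Lambda_t-\frac{V_t}{25},\qquad\mathbb E_{t-1}\tilde e_t^2\le V_t,\qquad I_t\,\mathbb E_{t-1}(q_t-q_{t-1})^2\le V_t.\tag{7}$$

Let $S_0=0$ and $S_t=(1-\gamma)S_{t-1}+\operatorname{sgn}(N_{t-1})q_{t-1}+\tilde e_t$. Then
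$$x_m=(1-\gamma)^mN_0+\gamma S_m+\sum_t\omega_tr_t,\qquad r_t=\operatorname{sgn}(N_{t-1})h(N_{t-1})+(1-I_t)e_t.\tag{8}$$
Because $h(2)>1\ge|e_t|$, the variable $r_t$ has the sign of $N_{t-1}$. Thus $\mathbb E_{t-1}|r_t|=h(N_{t-1})$.

**The potential.** Set $W_t=25q_t+625\gamma^2\le26$ and $U_t=\min(Q_t,O_t)$, where
$$Q_t=\sqrt{S_t^2+W_t},\qquad O_t=\begin{cases}|S_t|+W_te^{-|S_t|/100},&|S_t|\ge1,\\ \infty,&|S_t|<1.\end{cases}$$
Then $U_t\ge|S_t|$ and $U_0\le6$. We claim that
$$\mathbb E_{t-1}U_t\le(1-\gamma)U_{t-1}+q_{t-1}+\Lambda_t/\gamma+C\gamma^2e^{-q_{t-1}/(400\gamma)}.\tag{9}$$
Write $S,q,W,Q,O$ for the values at time $t-1$. Put $\tilde S=S_t-\tilde e_t$, which is known at time $t-1$ and satisfies $|\tilde S|\le(1-\gamma)|S|+q$.

*Case 1: $Q\le O$.* Since $Q-|S|=W/(Q+|S|)$, either $|S|<1$ or $e^{|S|/100}\le2|S|+6$. In both cases $Q\le C$.

By (7), $\mathbb E_{t-1}Q_t^2\le\tilde S^2+W+25\Lambda_t$. Let $\tilde Q=(\tilde S^2+W)^{1/2}$, which is at least $25\gamma$. Concavity of the square root gives
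$$\mathbb E_{t-1}U_t\le\mathbb E_{t-1}Q_t\le\tilde Q+\Lambda_t/(2\gamma).$$
Expanding the squares and using $Q-|S|\ge W/(2Q)$,
$$\tilde Q^2-\big((1-\gamma)Q+q\big)^2\le2\gamma W-2(1-\gamma)q(Q-|S|)\le W\Big(2\gamma-\frac q{2Q}\Big).$$
If $q\ge4\gamma Q$, this is nonpositive and (9) follows. Otherwise $W/Q\le100\gamma+25\gamma$, so
$$\tilde Q-(1-\gamma)Q-q\le2\gamma W/Q\le250\gamma^2.$$
Here $q/\gamma<4Q\le C$, so (9) follows again.

*Case 2: $O<Q$.* For $1\le|S|\le5$ we have $Q-|S|\le W/2\le We^{-|S|/100}$. Hence $|S|>5$, and by symmetry we take $S>5$. Then $\tilde S\ge2$ and $S_t\ge1$, so $U_t\le S_t+W_te^{-S_t/100}$.

For $|x|\le1$ we have $e^x-1\le x+x^2$ and $|e^x-1|\le2|x|$. With (7) and the Cauchy–Schwarz inequality, these give
$$\begin{aligned}\mathbb E_{t-1}\big[W_te^{-\tilde e_t/100}\big]&=\mathbb E_{t-1}W_t+\mathbb E_{t-1}\big[(W+25(q_t-q))(e^{-\tilde e_t/100}-1)\big]\\&\le W+25\Lambda_t-V_t+26\cdot10^{-4}\,V_t+V_t/2\\&\le W+\Lambda_t/\gamma.\end{aligned}$$
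Therefore $\mathbb E_{t-1}U_t\le f(\tilde S)+\Lambda_t/\gamma$, where $f(y)=y+We^{-y/100}$ is increasing on $y\ge0$. Since $\tilde S\le(1-\gamma)S+q$ and $1-\gamma\ge e^{-2\gamma}$,
$$f(\tilde S)-(1-\gamma)O-q\le We^{-S/100}\big(e^{(\gamma S-q)/100}-e^{-2\gamma}\big).$$
The right-hand side is nonpositive unless $q<\gamma(S+200)$. In that event $W\le26\gamma(S+200)$, and the bracket is at most $e^{\gamma S/100}\gamma(S+200)/100$. The right-hand side is then at most
$$\gamma^2(S+200)^2e^{-S/200}\le C\gamma^2e^{-(S+200)/400}\le C\gamma^2e^{-q/(400\gamma)}.$$
This proves (9).

**Summation.** Iterate (9) to bound $\gamma\,\mathbb E|S_m|$, and insert the result into (8). Recall that $q_{t-1}+h(N_{t-1})=|N_{t-1}|$. Apart from the two error terms in (6), the bound on $\mathbb E|x_m|$ is
$$(1-\gamma)^m\mathbb E|N_0|+\sum_t(1-\gamma)^{m-t}\big(\gamma\,\mathbb E|N_{t-1}|+\mathbb E|N_t|-\mathbb E|N_{t-1}|\big).$$
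This telescopes to $\mathbb E|N_m|$, which proves (6).

**General losses.** Conditioning on $Y$ preserves the hypotheses, so fix its value $y$. Let $\mu$ be half the second derivative of $\ell(\cdot,y)$, viewed as a measure. It has total mass at most $1$, and it gives mass at most $r^s$ to every interval $(a,a+r]$. Up to an affine function,
$$\ell(x,y)=\int(|x-z|-|z|)\,d\mu(z).$$
The affine part cancels because $\mathbb Ex_m=\mathbb EN_m$.

Apply (6) to $(N_t-z)/b$ and $e_t/b$, multiply by $b$, and integrate over $\mu$. For $x\ge0$ we have $1-e^{-x}\ge\min(x,1)/2$. Hence the integral of the exponential at time $t-1$ is at most
$$\int e^{-|N_{t-1}-z|/(800\gamma b)}\,d\mu(z)+e^{-1/(800\gamma)}\le C(\gamma b)^s+e^{-1/(800\gamma)},$$
where we summed over intervals of length $\gamma b$. Since $\sum_t\omega_t\le1$, the lemma follows. ∎

## E Proof of Theorem 7

Let $A\ge50$ be a constant to be chosen. Set
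$$\delta=\varepsilon^{12},\qquad m=\big\lceil A\varepsilon^{-2/(5+3s)}\log(1/\varepsilon)\big\rceil,\qquad\gamma=\frac{2\log(1/\varepsilon)}m,\qquad L=2m+1.$$
For small $\varepsilon$ we have $\delta\le1/(4L)$, so Lemma 5 applies. With its filtration, put $\tilde M_0=0$, $\tilde M_t=M_t+\delta g_t$ and
$$N_t=\mathbb E_tM,\qquad D_t=N_t-N_{t-1},\qquad e_t=\tilde M_t-\mathbb E_{t-1}M_t,\qquad\beta_t=\mathbb E_{t-1}(M-M_t).$$
The $e_t$ are martingale differences, and
$$M_t=N_{t-1}+e_t-\beta_t-\delta g_t.\tag{10}$$
By (3), $\|\beta_t\|_{L^1}\le C\delta$. Also $\|\beta_t\|_{L^4}\le C$, so interpolation gives $\|\beta_t\|_{L^2}\le C\delta^{1/3}$.

**Comparing variances.** We have
$$\mathbb E_{t-1}[(D_t-e_t)e_t]=\mathbb E_{t-1}[(M-\tilde M_t)e_t]=\mathbb E_{t-1}[(M-M_t)M_t]-\delta^2-\beta_t\,\mathbb E_{t-1}M_t.$$
By (3), this has $L^1$ norm at most $C\delta^{1/3}$. Since $D_t^2-e_t^2\ge2(D_t-e_t)e_t$,
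$$\mathbb E\big(\mathbb E_{t-1}e_t^2-\mathbb E_{t-1}D_t^2\big)_+\le C\delta^{1/3}.\tag{11}$$

**Selecting rounds.** By (2), at least $m$ indices $t\in\{1,\dots,2m\}$ satisfy
$$\|w_t-w_{t-1}\|^2+\|w_{t+1}-w_t\|^2\le4/m.$$
Choose such indices $t_1<\dots<t_m$, and let $t$ be one of them. The variable $e_t$ is the conditionally centred version of $\tilde M_t-\tilde M_{t-1}$. Moreover,
$$D_t=D_t^\circ+\beta_{t+1}-\beta_t,\qquad D_t^\circ=e_t+\mathbb E_t(\tilde M_{t+1}-\tilde M_t).$$
Conditional expectation does not increase the sub-Gaussian norm, so $e_t$ and $D_t^\circ$ have sub-Gaussian norm at most $C/\sqrt m$. Take $b=C_2\sqrt\gamma$, with $C_2$ large enough in terms of $\nu$ alone. Then each of $|e_t|$ and $|D_t^\circ|$ exceeds $b/2$ with probability at most $2\delta$. Consequently
$$\mathbb E\big[D_t^2\mathbb 1\{|D_t|>b\}\big]\le4\,\mathbb E\big[(D_t^\circ)^2\mathbb 1\{|D_t^\circ|>b/2\}\big]+4\,\mathbb E(\beta_{t+1}-\beta_t)^2\le C\delta^{1/2}.\tag{12}$$

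**Enforcing (4) exactly.** Clip $e_t$ to $[-b/2,b/2]$ and subtract the conditional mean, obtaining $e_t'$. Then $|e_t'|\le b$ and $\mathbb E|e_t-e_t'|\le C\delta^{1/2}$. Clipping does not increase the conditional variance. By (11), (12) and $\min(x^2,1)\le3h(x)$,
$$\mathbb E_{t-1}(e_t')^2\le3b^2\,\mathbb E_{t-1}h(D_t/b)+\eta_t,$$
where $\eta_t\ge0$ is $\mathcal F_{t-1}$-measurable and $\mathbb E\eta_t\le C\delta^{1/3}$.

Let $e_t^*=\zeta_te_t'$, where $\zeta_t\in[0,1]$ is the largest $\mathcal F_{t-1}$-measurable factor for which $\mathbb E_{t-1}(e_t^*)^2\le3b^2\,\mathbb E_{t-1}h(D_t/b)$. Since $(1-\zeta_t)^2\le1-\zeta_t^2$, we have $\mathbb E_{t-1}(e_t'-e_t^*)^2\le\eta_t$. Thus $\mathbb E|e_t-e_t^*|\le C\delta^{1/6}$.

**Averaging.** Apply Lemma 6 to the martingale $N_{t_1-1},\dots,N_{t_m-1},N_L$, with the corresponding $\sigma$-fields and the differences $e^*_{t_1},\dots,e^*_{t_m}$. Its $i$-th increment has conditional expectation $D_{t_i}$ given $\mathcal F_{t_i}$. Since $h$ is convex, (4) holds by Jensen's inequality.

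Define
$$\bar w=\sum_{i=1}^m\gamma(1-\gamma)^{m-i}\,w_{t_i}.$$
The weights sum to at most $1$, so $\bar w\in\mathcal V(J^L,B)$ and $\|\bar w\|^2\le1+2\delta\le1+\varepsilon^2$. By (10),
$$\mathbb E|\langle\bar w,X\rangle-x_m|\le C(\delta^{1/6}+e^{-\gamma m})\le C\varepsilon^2.$$
As $Y$ is $\mathcal F_L$-measurable, Jensen's inequality gives $\mathbb E\ell(N_L,Y)\le R(w)$. Lemma 6 therefore yields
$$R(\bar w)\le R(w)+C\gamma^{(5+3s)/2}+Ce^{-1/(800\gamma)}+C\varepsilon^2,$$
with $C$ independent of $A$.

Now $\gamma\le(2/A)\varepsilon^{2/(5+3s)}$. Choosing $A$ large and then $\varepsilon_0$ small makes the total error at most $\varepsilon/2$. The vector $\bar w$ does not depend on $\ell$. Finally, $K=J^L$ satisfies $\log K\le Cm\log(1/\varepsilon)$, which is the stated bound. ∎

## F Proof of Lemma 10

Constants in this proof may depend on $L$ and $s$. We give the estimator $n$ samples from each component, from which it can simulate $n$ samples of the mixture. Throughout, $n/D\to0$ and $d$ is large.

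**Likelihood ratios.** For two choices $v,v'$ of the directions, put $q_j=\langle v_j,v_j'\rangle$. Each component has a density $f_v$ with respect to a reference law $Q$ that does not depend on $v$. We bound $\mathbb E_Qf_vf_{v'}$ in each case.

For the source, take $Q=\mathcal N(0,\kappa^2I)$ on block 1. Then $\mathbb E_Qf_vf_{v'}=e^{\lambda^2q_1/\kappa^2}\le e^C$.

For link $j$, take $Q=\mathcal N(0,\sigma^2I)$ on its two blocks. Then
$$f_v(x)=\varphi\big(\langle v_j,x\rangle/\sigma,\ \langle v_{j+1},x\rangle/\sigma\big),$$
where $\varphi$ is the density of $(\xi_1+\kappa g,\ \xi_2+\kappa g')/\sigma$ relative to $\mathcal N(0,I_2)$. It is bounded because $\kappa<\sigma$. This vector has mean zero and identity covariance, so the orthonormal Hermite coefficients $c_{kl}$ of $\varphi$ vanish for $1\le k+l\le2$.

Orthonormal Hermite polynomials satisfy $\mathbb E[\mathrm H_k(G)\mathrm H_l(G')]=q^k\mathbb 1\{k=l\}$ for jointly Gaussian standard variables with correlation $q$. Hence
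$$\mathbb E_Qf_vf_{v'}=\sum_{k,l}c_{kl}^2\,q_j^k\,q_{j+1}^l\le1+C\big(|q_j|^3+|q_{j+1}|^3\big).$$

For the end component under $H_1$, let $Q$ be its law under $H_0$. The same expansion, now with only the mean matched, gives $\mathbb E_Qf_vf_{v'}\le1+Cq_L^2$.

**One posterior update.** Suppose $v$ has prior $\pi$ and we observe $n$ samples from one component. Let $F_v$ be their joint density relative to $Q^n$, and put $\bar F=\int F_v\,d\pi$. Let $v,v'$ be independent draws from the posterior. For any $\Gamma\ge0$, two applications of the Cauchy–Schwarz inequality give
$$\begin{aligned}\mathbb E\,\Gamma(v,v')&=\mathbb E_{Q^n}\Big[\bar F^{-1}\iint\Gamma F_vF_{v'}\,d\pi\,d\pi\Big]\\&\le\mathbb E_{Q^n}\Big[\Big(\iint\Gamma^2F_vF_{v'}\,d\pi\,d\pi\Big)^{1/2}\Big]\le\Big(\iint\Gamma^2\,(\mathbb E_Qf_vf_{v'})^n\,d\pi\,d\pi\Big)^{1/2}.\end{aligned}\tag{13}$$

**Propagation along the chain.** Let $\mathcal D_j$ contain the samples from the source and from links $1,\dots,j-1$. Let $\mathbb E^{(j)}$ average over $\mathcal D_j$ and over two independent posterior draws given $\mathcal D_j$. Define
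$$A_j=\log\mathbb E^{(j)}e^{Dq_j^2/16}\ge0.$$
The overlap $q$ of two independent prior directions satisfies $\mathbb Ee^{t\sqrt Dq}\le e^{t^2/2}$ for all $t$. Integrating over a Gaussian $t$ gives $\mathbb Ee^{Dq^2/4}\le\sqrt2$. Applying (13) to the source therefore gives $A_1\le Cn$.

Given $\mathcal D_j$, the direction $v_{j+1}$ still has its prior law and is independent of $v_j$. Apply (13) to link $j$, and average over $\mathcal D_j$ using concavity of the square root. Since $Cn\le D/8$,
$$e^{2A_{j+1}}\le\mathbb Ee^{Dq^2/8+Cn|q|^3}\cdot\mathbb E^{(j)}e^{Cn|q_j|^3}\le\sqrt2\ \mathbb E^{(j)}e^{Cn|q_j|^3}.$$
For $x\in[0,1]$ and $y\ge0$ we have $x^{3/2}\le y^{3/2}+\frac32(x-y)_+$. Thus
$$|q_j|^3\le(16A_j/D)^{3/2}+\frac{24}D\big(Dq_j^2/16-A_j\big)_+.$$
By the definition of $A_j$, we have $\mathbb E^{(j)}\exp\big((Dq_j^2/16-A_j)_+\big)\le2$. Since $24Cn\le D$, it follows that
$$A_{j+1}\le1+Cn\,(A_j/D)^{3/2}.$$
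Starting from $A_1\le Cd^{1-\alpha}$ and using $n\le d\le CD$, induction gives
$$A_j\le C\big(1+d^{\,1-\alpha(3/2)^{j-1}}\big).$$
With $\alpha=(2/3)^{L-1}$, we conclude that $A_L\le C$.

**The end component.** The data $\mathcal D_L$ have the same law under both hypotheses. Under $H_0$, the end samples are independent of $\mathcal D_L$ and have law $Q^n$. The $\chi^2$-divergence of the full law under $H_1$ from that under $H_0$ therefore satisfies
$$1+\chi^2=\mathbb E^{(L)}(\mathbb E_Qf_vf_{v'})^n\le\mathbb E^{(L)}e^{Cnq_L^2}\le e^{16CnA_L/D}\longrightarrow1.$$
The last inequality is Jensen's, which applies because $16Cn\le D$. The total variation distance is at most $\frac12\sqrt{\chi^2}$, so it tends to zero. ∎
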